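# How Robust Can Weighting Be? Minimax Off-Policy Evaluation with Noisy Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in contextual bandits when the recorded propensities carry multiplicative noise. Zhu (2026) reported that nonparametric weighting (NW), which regresses weighted rewards on propensities, is hardly affected by Gaussian noise of this kind. We determine how much robustness is possible, for bounded rewards, a fixed number of actions, and propensities that may depend arbitrarily on the context.

In the design of that experiment, NW can have a persistent bias even when its regression function is linear. The minimax mean squared error (MSE) in that design is of order $n^{-2/3}$. It improves to $n^{-(2q+1)/(2q+2)}$ when the mean weighted reward, given the propensities, is a Sobolev function of order $q$ of the chosen one.

We then allow noise of unknown law that is independent of context and reward given the action. The policy value remains identified without validation data. Suppose the inverse propensity has $\beta>1$ moments and the noise ratios have $\alpha>0$ moments, bounded by a sufficiently large constant. Then the minimax MSE is $n^{-\theta+o(1)}$, where $\theta=2(\beta-1)/(2\beta-\min\{\alpha,\beta,2\})$. The factor $n^{o(1)}$ is unbounded exactly when $\alpha<2$ and $\beta\ge5\alpha/2$, and we find the order of its logarithm.

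## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data logged under another policy. Inverse probability weighting (IPW) divides each reward by the probability of the logged action, so it is sensitive to errors in that probability.

The NW estimator of Zhu (2026) avoids the division. It regresses the policy-weighted reward on the propensity and sums the fitted values over actions. For exact propensities and a regression function of Sobolev order $q$, Zhu states an MSE bound of $O(K^2n^{-2q/(2q+1)})$ with $K$ actions. In one experiment the propensities are also multiplied by Gaussian noise. IPW deteriorates there, while NW does not. This suggests that the guarantee might extend to noise that does not vanish with $n$.

We show how far such an extension can go.

* **The Gaussian design.** The guarantee does not extend to NW itself. It can be recovered, and slightly improved, by evaluating a regression at noisy propensity *zero*. Under smoothness of order $q$, no estimator has worst-case MSE of smaller order than $n^{-(2q+1)/(2q+2)}$. Our estimator attains this rate under Zhu's assumption for $K=2$, and under a somewhat stronger one for $K\ge3$. Without smoothness the optimal rate is $n^{-2/3}$ (Theorem 3.3).
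* **Unknown noise.** If the noise is independent of context and reward given the action, the value is identified whatever the noise law (Proposition 4.1). Under moment bounds on the weights and the noise, we prove matching upper and lower bounds on the MSE (Theorem 4.2). They have a second phase transition at $\beta=5\alpha/2$, which the polynomial exponent does not show.

The lower bounds let the propensities be an arbitrary function of a continuous context. The upper bounds use the context only to evaluate the target policy.

## 2 Off-policy Evaluation with Noisy Propensities

Fix $K\ge2$. In each round a context $x$ and a reward vector $r\in[0,1]^K$ are drawn. Given $(x,r)$, the action $A$ is drawn with probabilities $p_a=p(a\mid x)>0$, where $p$ is an unknown function. The target policy $\pi_a=\pi(a\mid x)$ is known. With $Y=\pi_Ar_A$, its value is
$$V=\mathbb E\sum_a\pi_ar_a=\mathbb E[Y/p_A].$$

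We observe $n$ independent copies of $(x,A,r_A,\tilde p)$, where
$$\tilde p_a=\frac{p_a\delta_a}{\sum_bp_b\delta_b}.$$
**Throughout, $\delta$ is independent of $(x,r)$ given $A$.** Its entries and the denominator are almost surely nonzero. The entries may be dependent, biased or negative, and their law may depend on the action taken.

For a class $\mathcal P$ of such problems, the minimax risk is
$$R_n(\mathcal P)=\inf_{\hat V}\sup_{\mathcal P}\mathbb E(\hat V-V)^2 .$$
The upper bounds hold for any context distribution, and the lower bounds use uniform contexts on $[0,1)$. Positive constants $c,C$ may depend on $K$ and the parameters of the class, but not on $n$. All rate statements are for sufficiently large $n$.

## 3 Nonparametric Weighting under Gaussian Perturbation

In the *Gaussian design*, $p_a=U_a/\sum_bU_b$. The scores $U_a$ are unknown functions of $x$ that are i.i.d. uniform on $(0,1)$. The $\delta_a$ are i.i.d. $N(1,\sigma^2)$ with $\sigma>0$, independent of $(x,r,A)$. For $\sigma^2=0.09$ this is the logging and perturbation scheme of Zhu (2026, Table 4), with the draws read as fresh for each round and action. Here rewards may depend on the scores.

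### 3.1 The Bias of Nonparametric Weighting

Given noisy propensities, NW fits $\tilde f(u)=\mathbb E[Y\mid\tilde p_A=u]$. Its population value is $V_{\rm nw}=\mathbb E\sum_a\tilde f(\tilde p_a)$.

**Proposition 3.1.** *In the Gaussian design, let $J$ be an independent uniform action. Then*
$$V_{\rm nw}-V=K\,\mathbb E\,\frac{\operatorname{Cov}(p_J,\pi_Jr_J\mid\tilde p_J)}{\mathbb E[p_J\mid\tilde p_J]}.$$
*This is zero if the scores are independent of $(\pi,r)$. It is strictly positive if $\pi_a=1/K$ and $r_a=p_a$.*

*Proof.* For bounded $\psi$ we have $\mathbb E[Y\psi(\tilde p_A)]=K\mathbb E[p_J\pi_Jr_J\psi(\tilde p_J)]$ and $\mathbb E\psi(\tilde p_A)=K\mathbb E[p_J\psi(\tilde p_J)]$. Hence
$$\tilde f(\tilde p_J)=\frac{\mathbb E[p_J\pi_Jr_J\mid\tilde p_J]}{\mathbb E[p_J\mid\tilde p_J]}.$$
The formula follows from $V_{\rm nw}=K\mathbb E\tilde f(\tilde p_J)$ and $V=K\mathbb E[\pi_Jr_J]$.

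In the first case, exchangeability makes $(p_J,\tilde p_J)$ independent of $\pi_Jr_J$. In the second, the covariance is $\operatorname{Var}(p_J\mid\tilde p_J)/K$. Given the scores, $\tilde p_J$ has a density that is positive almost everywhere on $\mathbb R$. So the conditional law of $p_J$ is equivalent to its marginal law, and the variance is positive. ∎

Zhu's experiment belongs to the first case, which explains the absence of bias there. In the second case the true regression function is $f(p)=p/K$, so smoothness offers no protection. The formula also gives the bias of Zhu's model-assisted estimator with a fixed reward model $\hat\mu$, on replacing $r$ by $r-\hat\mu$.

### 3.2 A Boundary Representation

Define the noisy odds of the chosen action,
$$Z=\frac{|\tilde p_A|}{\sum_{b\ne A}|\tilde p_b|}.$$
Let $\rho_1$ be the density of $Z$, and let $\rho_Y(z)=\rho_1(z)\mathbb E[Y\mid Z=z]$.

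**Proposition 3.2.** *In the Gaussian design, $\rho_1$ and $\rho_Y$ have bounded continuous versions on $[0,\infty)$, with $\rho_1(0)>0$, and*
$$V=\mathbb EY+(K-1)\,\rho_Y(0)/\rho_1(0).$$

*Proof.* Let $\varphi$ be the $N(1,\sigma^2)$ density. Then $|\delta_a|$ has density $h(z)=\varphi(z)+\varphi(-z)$. Put
$$S_a=\sum_{b\ne a}U_b,\qquad v_a=\frac{U_a}{S_a}=\frac{p_a}{1-p_a},\qquad R_a=\frac1{S_a}\sum_{b\ne a}U_b|\delta_b|.$$
On $\{A=a\}$ we have $Z=v_a|\delta_a|/R_a$. Integrating out $\delta_a$ gives
$$\rho_Y(z)=\sum_a\mathbb E\big[\pi_ar_a(1-p_a)R_a\,h(zR_a/v_a)\big].\tag{1}$$
The same formula without $\pi_ar_a$ gives $\rho_1$, and both functions are bounded and continuous. Let $c_\sigma=h(0)\mathbb E|\delta_1|$. Since $\mathbb E[R_a\mid x,r]=\mathbb E|\delta_1|$, we get $\rho_Y(0)=c_\sigma(V-\mathbb EY)$ and $\rho_1(0)=c_\sigma(K-1)$. ∎

The noise thus does the weighting itself. A round has very small noisy odds with probability nearly proportional to its true inverse odds.

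For an integer $q\ge0$, let $\mathcal E_q$ be the span of $\{y^j,\ y^j\log y:1\le j\le q\}$. Fix a bounded kernel $k$ supported on $[0,1]$ with $\int k=1$ and $\int ke=0$ for all $e\in\mathcal E_q$. One exists because $1\notin\mathcal E_q$. Put $\gamma=1$ if $q=0$, and $\gamma=q+1/2$ otherwise.

**Algorithm 1 (boundary weighting).**

1. With $\varepsilon=n^{-1/(2\gamma+1)}$, compute $\sum_iY_ik(Z_i/\varepsilon)\big/\sum_ik(Z_i/\varepsilon)$ and clip it to $[0,1]$. Call the result $\hat f_0$, taking $\hat f_0=0$ if the denominator vanishes.
2. Return $\bar Y+(K-1)\hat f_0$, where $\bar Y$ is the sample mean.

### 3.3 Error Analysis

Let $\mathcal G_0$ contain all problems with the Gaussian design. For $q\ge1$ and a fixed $B\ge1$, let $\mathcal G_q\subset\mathcal G_0$ contain those for which
$$\mathbb E\big[Y\mid p_A,\{p_b\}_{b\ne A}\big]=f(p_A),\qquad\sum_{j=0}^q\int_0^1(f^{(j)})^2\le B^2 .$$
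The other propensities are taken as an unordered collection. For $K=2$ this is Zhu's Sobolev assumption on $\mathbb E[Y\mid p_A]$. For $K\ge3$ it is stronger, so the lower bound below also holds under Zhu's assumption.

**Theorem 3.3.** *In the Gaussian design,*
$$R_n(\mathcal G_0)\asymp n^{-2/3},\qquad R_n(\mathcal G_q)\asymp n^{-(2q+1)/(2q+2)}\quad(q=1,2,\dots).$$
*Algorithm 1 attains these rates without knowing $\sigma$.*

For comparison, $\mathbb P(1/p_A>t)=O(t^{-2})$ in this design. With exact propensities, IPW clipped at $\sqrt n$ therefore has MSE $O(n^{-1}\log n)$ on all of $\mathcal G_0$. So the noise costs a power of $n$, for every $\sigma>0$ and every finite $q$.

## 4 Policy Evaluation under Unknown Noise

### 4.1 A Representation through Mellin Transforms

Fix actions $a\ne b$. Put $W=p_b/p_a$ and $\tilde W=|\tilde p_b/\tilde p_a|$. For complex $s$, define
$$g(s)=\mathbb E[1_{\{A=a\}}W^s],\qquad m(s)=\mathbb E[1_{\{A=a\}}YW^s],\qquad\Phi(s)=\mathbb E\big[|\delta_b/\delta_a|^s\mid A=a\big].$$
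We write $m_{ab}$ when the pair matters. Since $1/p_a=1+\sum_{b\ne a}p_b/p_a$,
$$V=\mathbb EY+\sum_{a\ne b}m_{ab}(1),\qquad g(1)=\mathbb P(A=b).\tag{2}$$
Wherever the expectations exist, conditional independence gives
$$\mathbb E[1_{\{A=a\}}\tilde W^s]=g(s)\Phi(s),\qquad\mathbb E[1_{\{A=a\}}Y\tilde W^s]=m(s)\Phi(s).\tag{3}$$
The noise cancels from the ratio of these transforms, and $g(1)$ fixes the scale. The difficulty is that $\Phi(1)$ may be infinite, as it is for Gaussian noise.

**Proposition 4.1.** *In the model of Section 2, the law of $(A,Y,\tilde p)$ determines $V$. No moment condition is needed.*

*Proof.* The functions $g,m$ are continuous on $0\le\Re s\le1$ and holomorphic inside. Take a second problem with the same observed law and transforms $g_*,m_*$, and let $\Delta=m_*g-g_*m$. By (3), $\Delta\Phi=0$ on the imaginary axis. There $\Phi$ is a characteristic function, so it is nonzero near $0$. Thus $\Delta$ vanishes on a boundary segment, and $\Delta\equiv0$ by Schwarz reflection. Since $g(1)=g_*(1)>0$, we get $m(1)=m_*(1)$. ∎

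### 4.2 Estimation

For $\alpha>0$, $\beta>1$ and $M\ge2$, let $\mathcal P(\alpha,\beta,M)$ contain the problems with
$$\mathbb E\,p_A^{-\beta}\le M,\qquad\mathbb E\big[|\delta_b/\delta_{b'}|^\alpha\mid A=a\big]\le M\quad\text{for all }a,b,b'.$$
Set
$$\tau=\tfrac12\min\{\alpha,\beta,2\},\qquad w=\beta-\tau,\qquad\theta=\frac{\beta-1}{w}\in(0,1].$$
Write $\|F\|^2=\int|F(\tau+it)|^2\,\omega(dt)$. If $\tau=1$, then $\omega$ is the point mass at $0$. Otherwise it is the probability measure with density
$$\frac{\sin\pi\theta}{2\theta w\,(\cosh(\pi t/w)+\cos\pi\theta)}.\tag{4}$$

Let $z_j=j/n$ for $|j|\le n^2$. A *candidate* is a pair $g_*(s)=\sum_jg_je^{sz_j}$, $m_*(s)=\sum_jm_je^{sz_j}$ with
$$0\le m_j\le g_j,\qquad\sum_jg_j\max\{1,e^{\beta z_j}\}\le M.$$

**Algorithm 2 (transform matching).**

1. For each $a\ne b$, compute the sample versions $\hat G(s)$ and $\hat N(s)$ of the two expectations in (3), and the frequency $\hat P_b$ of action $b$.
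2. Find the candidate $(\hat g,\hat m)$ that minimizes
$$Q(g_*,m_*)=(g_*(1)-\hat P_b)^2+\|m_*\hat G-g_*\hat N\|^2,$$
breaking ties by the Euclidean norm of the coefficients.
3. Return $\hat V=\bar Y+\sum_{a\ne b}\hat m_{ab}(1)$.

Step 2 is a convex quadratic program. It uses $(\alpha,\beta,M)$ and nothing else about the noise.

### 4.3 Error Analysis

Let $\kappa=(2\beta-5\alpha)/(2\beta-\alpha)$ when $\beta\ge5\alpha/2$, and define
$$\ell_n=\begin{cases}1,&\alpha\ge2\ \text{ or }\ \beta<5\alpha/2,\\ \log\log n,&\alpha<2\ \text{ and }\ \beta=5\alpha/2,\\ (\log n)^\kappa,&\alpha<2\ \text{ and }\ \beta>5\alpha/2.\end{cases}$$

**Theorem 4.2.** *Let $\alpha>0$ and $\beta>1$.*

*(a) Uniformly over $\mathcal P(\alpha,\beta,M)$, Algorithm 2 satisfies $\mathbb E(\hat V-V)^2\le Cn^{-\theta}e^{C\ell_n}$.*

*(b) There is $M_0=M_0(K,\alpha,\beta)$ such that, for $M\ge M_0$,*
$$R_n\big(\mathcal P(\alpha,\beta,M)\big)\ge c\,n^{-\theta}e^{c\ell_n}.$$
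*Part (b) holds even if the $\delta_a$ are positive, i.i.d. and independent of $(x,r,A)$, with a law that is disclosed to the estimator. This law may depend on $n$.*

The parametric rate is therefore attainable exactly when $\alpha\ge2$ and $\beta\ge2$. However small $\alpha$ is, the exponent exceeds $1-1/\beta$, so good overlap compensates for heavy noise. Knowing the noise law improves neither $\theta$ nor the order of $\ell_n$ in the worst case.

### 4.4 An Illustrative Example

For $\alpha=1$ and large $M$, the theorem gives the following rates.

| Moments of $1/p_A$ | Minimax MSE |
|---|---|
| $\beta=2$ | $\Theta(n^{-2/3})$ |
| $\beta=5/2$ | $n^{-3/4}(\log n)^{\Theta(1)}$ |
| $\beta=3$ | $n^{-4/5}\exp\{\Theta((\log n)^{1/5})\}$ |

The transition comes from two competing exponentials. The noise can suppress frequency $t$ by a factor $\exp(-ce^{\pi|t|/(2\alpha)})$. The logarithm of this factor enters the continuation to $s=1$ with weight $e^{-\pi|t|/w}$. The total loss is bounded only if $w<2\alpha$.

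The Gaussian design satisfies the moment conditions for all $\alpha<1$ and $\beta<2$. So for any $\eta>0$, Algorithm 2 can be tuned to reach $n^{-2/3+\eta}$ there without using normality.

## 5 Related Work

Minimax off-policy evaluation with exact propensities was studied by Wang et al. (2017). Ma et al. (2022) treat known, unknown and lower-bounded behavior policies in multi-armed bandits. For inaccurate propensities, Kalavasis et al. (2024) give bounds that keep a term of the size of the inaccuracy. Van der Laan et al. (2024) correct monotone distortions by calibration. Our noise neither vanishes nor preserves order.

The closest statistical problem is weighting with error-prone covariates. McCaffrey et al. (2013) derive consistent weights from a specified error distribution, and Dong and Millimet (2020) use deconvolution kernels. The factorization of exponential moments behind (3) is familiar from logistic regression with measurement error (Huang and Wang, 2001). Linear functionals under multiplicative error are treated by Brenner Miguel et al. (2021) for a known error law, and by Johannes and Siebel (2026) with an error law estimated from a sample. We need neither the law nor such a sample. We know of no earlier minimax rates for the model of Section 2.

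Several of our tools are borrowed. Cancelling a common convolution factor by cross-multiplication is the idea behind the cross-relation method of Xu et al. (1995). Gassiat et al. (2022) combine a cross-multiplied contrast with analytic continuation to deconvolve light-tailed multivariate signals under unknown noise, with logarithmic rates for the density. Proposition 4.1 and Algorithm 2 follow that approach. Three-lines arguments for minimax exponents appear in Polyanskiy and Wu (2019). The link between a density at zero and an inverse moment is classical in multiplicative censoring (Vardi, 1989). Making contexts uninformative by randomization follows Robins and Ritov (1997).

## 6 Conclusion

Regression on a noisy propensity does not in general remove the noise, but the policy value can still be recovered. We found the optimal rates in the Gaussian design, with and without smoothness, and over moment classes with unknown noise.

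The results have limitations. The noise must be independent of context and reward given the action. The estimators take $q$ or $(\alpha,\beta,M)$ as input, and we have not optimized the dependence on $K$. The constants multiplying $\ell_n$ in the two bounds differ. Finally, the rates are asymptotic. For small $\sigma$, few rounds have $Z$ near zero, and Algorithm 1 may need very large samples.

## References

- Brenner Miguel, S., Comte, F., and Johannes, J. (2021). Linear functional estimation under multiplicative measurement errors. arXiv:2111.14920.
- Dong, H., and Millimet, D. L. (2020). Propensity score weighting with mismeasured covariates: An application to two financial literacy interventions. Working paper, Southern Methodist University.
- Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.
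- Grafakos, L. (2014). *Classical Fourier Analysis*, 3rd ed. Springer.
- Huang, Y., and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *JASA* 96.
- Johannes, J., and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.
- Kalavasis, A., Mehrotra, A., and Zampetakis, M. (2024). Smaller confidence intervals from IPW estimators via data-dependent coarsening. arXiv:2410.01658.
- Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Information Theory* 68.
- McCaffrey, D. F., Lockwood, J. R., and Setodji, C. M. (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100, 671–680.
- Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
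- Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
- van der Laan, L., Lin, Z., Carone, M., and Luedtke, A. (2024). Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.
- Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: Nonparametric estimation. *Biometrika* 76.
- Wang, Y.-X., Agarwal, A., and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Processing* 43.
- Zhu, R. J. B. (2026). From weighting to modeling: A nonparametric estimator for off-policy evaluation. *TMLR*. arXiv:2603.09436.

## Appendix

### A. A Two-Point Bound with Observed Contexts

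Let $T$ be a Euclidean random vector, called the *type*, that determines the propensities. Consider two hypotheses that differ only in the reward law given $T$. They share a context-free target policy and a noise law. Let $V_0,V_1$ be their values and $Q_0,Q_1$ their laws of $(A,r_A,\tilde p)$.

**Lemma A.1.** *Suppose $\mathcal P$ contains both hypotheses for every measurable assignment of types to uniform contexts that gives $T$ its prescribed law. If $\chi^2(Q_1\|Q_0)\le1/(5n)$, then $R_n(\mathcal P)\ge(V_1-V_0)^2/8$.*

*Proof.* Write $T=T(u)$ with $u$ uniform on $[0,1)$, and let $N=4n^2$. Given shifts $\zeta_0,\dots,\zeta_{N-1}$, assign to context $x$ the type $T\big((Nx+\zeta_{\lfloor Nx\rfloor})\bmod1\big)$. Every choice of shifts gives the prescribed law of $T$, and hence the values $V_0,V_1$.

Draw the shifts independently and uniformly. Given contexts with distinct values of $\lfloor Nx_i\rfloor$, the types are i.i.d. with the prescribed law. So under hypothesis $j$, the data are within total variation distance $n^2/(2N)=1/8$ of a sample from $Q_j^n$ together with independent contexts.

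Also $\mathrm{TV}(Q_0^n,Q_1^n)\le\frac12(e^{1/5}-1)^{1/2}\le1/4$. The two mixtures are therefore within distance $1/2$. Integrating $(\hat V-V_0)^2+(\hat V-V_1)^2\ge(V_1-V_0)^2/2$ against their minimum proves the claim. ∎

### B. The Proof of Theorem 3.3

**Upper bound.** We claim that
$$\Big|\int_0^1k(u)\rho_Y(\varepsilon u)\,du-\rho_Y(0)\Big|\le C\varepsilon^\gamma .\tag{5}$$
Given $(U_b,\delta_b)_{b\ne a}$, the variable $v_a$ is uniform on $(0,1/S_a)$, with density $S_a\le K$. Also $R_a\le\max_b|\delta_b|$ has all moments.

*The case $q=0$.* By (1),
$$|\rho_Y(z)-\rho_Y(0)|\le K\sum_a\mathbb E\Big[R_a\int_0^\infty|h(zR_a/v)-h(0)|\,dv\Big]=Kz\sum_a\mathbb ER_a^2\int_0^\infty|h(1/u)-h(0)|\,du.$$
The last integral is finite because $h$ is smooth and bounded with $h'(0)=0$. This gives (5).

*The case $q\ge1$.* The law of $Z$ given $(x,r,A)$ depends only on $p_A$ and the unordered remaining propensities. So $Y$ can be replaced by $f(p_A)$, and (1) becomes
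$$\rho_Y(z)=K\,\mathbb E[S_1R_1I(zR_1)],$$
where
$$I(y)=\int_0^\infty F(v)h(y/v)\,dv,\qquad F(v)=\frac{f(v/(1+v))}{1+v}1_{\{v<1/S_1\}}.$$
Since $1/S_1\ge1/K$, Taylor's formula and Cauchy–Schwarz give $F=P\,1_{[0,1]}+F_1$. Here $P$ is a polynomial of degree less than $q$ with bounded coefficients, and $|F_1(v)|\le C\min\{v^{q-1/2},v^{-1}\}$. Likewise,
$$h(u)-h(0)=\sum_{l=1}^qh_lu^l+\varrho(u),\qquad|\varrho(u)|\le C\min\{u^q,u^{q+1}\}.$$

The contribution of $F_1$ to $I(y)-I(0)$ is $\sum_lh_ly^l\int F_1(v)v^{-l}dv$, plus a remainder of absolute value at most
$$C\int_0^\infty v^{q-1/2}|\varrho(y/v)|\,dv=Cy^{q+1/2}\int_0^\infty u^{q-1/2}|\varrho(1/u)|\,du\le Cy^{q+1/2}.$$
The contribution of a monomial $v^j1_{[0,1]}$, with $j<q$, is
$$y^{j+1}\int_y^\infty\frac{h(u)-h(0)}{u^{j+2}}du=y^{j+1}\Big[c_j+\sum_lh_l\int_y^1u^{l-j-2}du-\int_0^y\frac{\varrho(u)}{u^{j+2}}du\Big],$$
where $c_j$ does not depend on $y$. The first two terms lie in $\mathcal E_q$. The third is $O(y^{q+1/2})$, because $|\varrho(u)|\le Cu^{q+1/2}$.

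Hence $I(y)-I(0)$ is within $Cy^{q+1/2}$ of an element of $\mathcal E_q$, for all $y>0$ and uniformly in $S_1$. The space $\mathcal E_q$ is invariant under dilation and is annihilated by $k$. So the left side of (5) is at most $C\varepsilon^{q+1/2}\mathbb ER_1^{q+3/2}$, which proves the claim.

*From bias to risk.* The estimator $\hat\rho_Y=(n\varepsilon)^{-1}\sum_iY_ik(Z_i/\varepsilon)$ has variance at most $C/(n\varepsilon)$, since $\rho_1$ is bounded. By (5), its MSE is $O(\varepsilon^{2\gamma})$. The same holds for $\hat\rho_1$, on replacing $Y$ and $f$ by $1$. Distinguishing whether $\hat\rho_1\ge\rho_1(0)/2$ gives
$$\Big|\hat f_0-\frac{\rho_Y(0)}{\rho_1(0)}\Big|\le\frac{2}{\rho_1(0)}\big(|\hat\rho_Y-\rho_Y(0)|+|\hat\rho_1-\rho_1(0)|\big).$$
By Proposition 3.2, Algorithm 1 has MSE $O(n^{-2\gamma/(2\gamma+1)})$.

**Lower bound.** Take $T=U$ and $\pi_a=1/K$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Rewards are Bernoulli, with mean $1/2$ under hypothesis 0 and mean $1/2+c_0\varepsilon^{\gamma-1}\psi(p_a/\varepsilon)$ under hypothesis 1. For small $c_0$, both hypotheses lie in $\mathcal G_q$. Their values satisfy
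$$V_1-V_0\ge c_0\varepsilon^{\gamma-1}\,\mathbb P(U_1\le\varepsilon U_2/2)=c_0\varepsilon^\gamma/4.$$

Reveal $(U_b,\delta_b)_{b\ne A}$ and $U_A\delta_A$. Together with $A$ these determine $\tilde p$, so the divergence can only grow. Fix $a$, condition on $(U_b,\delta_b)_{b\ne a}$, and write $S=S_a$ and $G(z)=\int_0^1\varphi(z/u)du$. The sub-density of $U_a\delta_a$ on $\{A=a\}$ is
$$\rho(z)=\int_0^1\frac{\varphi(z/u)}{u+S}du\ge\frac{G(z)}K.$$
Let $\rho_\psi$ be the same integral with the extra factor $\psi(p_a/\varepsilon)$. For $\varepsilon\le1/2$ this factor vanishes unless $u\le2\varepsilon S$. Thus
$$\rho_\psi(z)\le\min\big\{\rho(z),\ 2\varepsilon\,G(z/(2\varepsilon S))\big\}.$$
The function $G$ is bounded, is bounded away from zero on $[-1,1]$, and satisfies $\int(1+|z|)G(z)dz<\infty$. Splitting at $|z|=1$ gives
$$\int\frac{\rho_\psi^2}{\rho}\le C\int\rho_\psi^2+\int_{|z|>1}\rho_\psi\le C\varepsilon^3.$$
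Therefore
$$\chi^2(Q_1\|Q_0)\le4Kc_0^2\varepsilon^{2\gamma-2}\,\mathbb E\int\frac{\rho_\psi^2}\rho\le Cc_0^2\varepsilon^{2\gamma+1}=\frac{Cc_0^2}n.$$
For small $c_0$, Lemma A.1 gives $R_n(\mathcal G_q)\ge c\varepsilon^{2\gamma}$. ∎

### C. The Proof of Theorem 4.2(a)

We use the classical *Poisson inequality*. If $F$ is bounded and holomorphic in a strip or half-plane, and continuous up to the boundary, then $\log|F|$ is at most the Poisson integral of its boundary values. See Grafakos (2014, Lemma 1.3.8) for the kernel of a strip. In the strip $\tau<\Re s<\beta$ with $\tau<1$, the kernel at $s=1$ puts the measure $\theta\omega$ on the left edge.

**Lemma C.1.** *Let $\tau<1$. Suppose $|F|\le1$ on $\tau\le\Re s\le\beta$ and $|\Phi|\le M$ on $|\Re s|\le\alpha$, with $\Phi(0)=1$. Suppose both functions are continuous on their strips and holomorphic inside. Then*
$$|F(1)|^2\le e^{C\ell_n}\big(\|F\Phi\|^2+n^{-2}\big)^\theta .$$

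*Proof.* Let $\Lambda=\log(M/|\Phi|)\ge0$. We first show that, for integers $j\ge0$,
$$\int_{j\le|t|\le j+1}\Lambda(\tau+it)\,dt\le Ce^{\pi j/(2\alpha)}.\tag{6}$$

The map $\zeta=e^{i\pi s/(2\alpha)}$ sends $|\Re s|<\alpha$ onto the right half-plane, and sends $0$ to $1$. Put $u=\frac12e^{-\pi j/(2\alpha)}$ and apply the Poisson inequality in $\Re\zeta>u$ at $\zeta=1$. The kernel is at least $1/(4\pi)$ on the segment $\{u+iy:-u\le y\le0\}$. Hence $\Lambda\le4\pi u^{-1}\log M$ at some point of this segment. The corresponding point $s_j$ satisfies
$$\Re s_j\in[-\alpha/2,0],\qquad\Im s_j\in[j,j+\alpha],\qquad\Lambda(s_j)\le Ce^{\pi j/(2\alpha)}.$$
Apply the Poisson inequality again, now in $-\alpha<\Re s<\tau$ at $s_j$. Its kernel on $\tau+i[j,j+1]$ is bounded below uniformly in $j$. This proves (6) for positive $t$. For negative $t$, apply the argument to $\overline{\Phi(\bar s)}$.

Let $\Lambda_n(t)=\min\{\Lambda(\tau+it),\log n\}$. The density (4) is at most $Ce^{-\pi|t|/w}$, so
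$$\int\Lambda_n\,d\omega\le C\sum_{j\ge0}e^{-\pi j/w}\min\{e^{\pi j/(2\alpha)},\log n\}.$$
The sum is $O(1)$ if $w<2\alpha$, is $O(\log\log n)$ if $w=2\alpha$, and is $O((\log n)^{1-2\alpha/w})$ if $w>2\alpha$. For $\tau<1$ these are exactly the three cases defining $\ell_n$, and $1-2\alpha/w=\kappa$ in the last.

On $\Re s=\tau$ we have $|F|e^{-\Lambda_n}=\max\{|F\Phi|/M,\ |F|/n\}$. The Poisson inequality and Jensen's inequality now give
$$\log|F(1)|^2\le\theta\int\log|F|^2d\omega\le\theta\log\big(\|F\Phi\|^2+n^{-2}\big)+2\theta\int\Lambda_n\,d\omega.\qquad∎$$

To prove the theorem, fix $a\ne b$. Since $\max\{1,W\}\le1/p_a$, the functions $g,m$ are bounded by $M$ on $0\le\Re s\le\beta$. The same is true of all candidates. Also $|\Phi|\le M$ on $|\Re s|\le\alpha$. As $2\tau\le\min\{\alpha,\beta\}$,
$$\max\big\{\mathbb E\|\hat G-g\Phi\|^2,\ \mathbb E\|\hat N-m\Phi\|^2\big\}\le g(2\tau)\Phi(2\tau)/n\le M^2/n.\tag{7}$$

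In the definitions of $g$ and $m$, discard the event $|\log W|>n$ and round $\log W$ down to the grid. This produces a candidate $(g_\circ,m_\circ)$. On $\tau\le\Re s\le1$, each of its components has error at most
$$M\big(|s|/n+e^{-\tau n}+e^{-(\beta-1)n}\big).$$
For any candidate,
$$m_*\hat G-g_*\hat N=(m_*g-g_*m)\Phi+m_*(\hat G-g\Phi)-g_*(\hat N-m\Phi).\tag{8}$$
Applying (7) and (8) to $(g_\circ,m_\circ)$ gives $\mathbb EQ(\hat g,\hat m)\le\mathbb EQ(g_\circ,m_\circ)\le C/n$. Now apply them to $(\hat g,\hat m)$, and put $\Delta=\hat mg-\hat gm$. We obtain
$$\mathbb E\|\Delta\Phi\|^2\le C/n,\qquad\mathbb E(\hat g(1)-g(1))^2\le C/n.$$

If $\tau=1$, then $\Phi(1)\ge1/\Phi(-1)\ge1/M$, so $\mathbb E\Delta(1)^2\le C/n$. If $\tau<1$, apply Lemma C.1 to $F=\Delta/(2M^2)$ and use the concavity of $y\mapsto y^\theta$. In both cases $\mathbb E\Delta(1)^2\le Cn^{-\theta}e^{C\ell_n}$.

Finally,
$$\hat m(1)-m(1)=\frac{\Delta(1)+m(1)(\hat g(1)-g(1))}{g(1)}.$$
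Since $\mathbb Ep_b^{1-\beta}\le M$, Jensen's inequality gives $g(1)=\mathbb Ep_b\ge M^{-1/(\beta-1)}$. Summing over pairs in (2) completes the proof. ∎

### D. The Proof of Theorem 4.2(b)

**Step 1: Reduction to a signed measure.** Let $\delta_a=e^{-\eta_a}$, where the $\eta_a$ are i.i.d. with law $\Gamma$ and $\int e^{\alpha|z|}d\Gamma\le C_0$. Let $\nu$ be a signed measure with
$$\int e^{\beta|z|}\,d|\nu|\le\frac1{2K},\qquad\text{and put}\qquad D(s)=\int e^{sz}d\nu.\tag{9}$$

A type $(z,\xi)$, with $\xi\in\{-1,0,1\}$, has propensities $p_1=1/(1+(K-1)e^z)$ and $p_b=e^zp_1$ for $b\ne1$. All of these satisfy $1/p_a\le Ke^{|z|}$. Give the types $(z,\pm1)$ the measures $\nu^\pm(dz)/p_1(z)$. Their total mass is at most $1/2$. Put the remaining mass on $(0,0)$. Then
$$\mathbb Ep_A^{-\beta}\le K^\beta\,\mathbb Ee^{(\beta-1)|z|}\le2K^\beta,$$
so both moment conditions hold once $M\ge\max\{2K^\beta,C_0^2\}$.

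The target always plays action 1, and the other actions have reward $0$. The reward $r_1$ is Bernoulli, with mean $1/2$ under hypothesis 0 and $(1+\xi)/2$ under hypothesis 1. Thus
$$V_1-V_0=\tfrac12\big(D(0)+(K-1)D(1)\big).\tag{10}$$

The vector $\tilde p$ is a function of $y=z+\eta_1$ and the independent variables $\eta_2,\dots,\eta_K$. On $\{A=1\}$, the variable $y$ has a sub-probability law $\mu\ge\Gamma/(2K)+|\nu|*\Gamma$. Hypothesis 1 changes the measures of the two reward outcomes from $\mu/2$ to $(\mu\pm\nu*\Gamma)/2$. Hence
$$\chi^2(Q_1\|Q_0)\le\int\Big(\frac{d(\nu*\Gamma)}{d\mu}\Big)^2d\mu\le\min\Big\{|\nu|(\mathbb R),\ 2K\int\Big(\frac{d(\nu*\Gamma)}{d\Gamma}\Big)^2d\Gamma\Big\},\tag{11}$$
where the second bound is infinite if the derivative does not exist.

**Step 2: The bound $cn^{-\theta}$.** Let $t=n^{1/(2w)}$, and let $c_0$ be a small constant.

* If $\tau=1$, let $\Gamma$ be the point mass at $0$, and let $\nu$ put mass $c_0n^{-1/2}$ at $0$. Then (11) is at most $2Kc_0^2/n$.
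* If $\tau=\beta/2$, keep this $\Gamma$, and let $\nu$ put mass $c_0t^{-\beta}$ at $\log t$. Then (11) is at most $c_0/n$.
* If $\tau=\alpha/2$, again let $\nu$ put mass $c_0t^{-\beta}$ at $\log t$. Let $\Gamma\{j\log t\}=(1-u)u^j$ for $j\ge0$, with $u=t^{-\alpha}/2$. We may take $C_0=2$. The derivative in the second bound of (11) equals $c_0t^{-\beta}/u$ on a set of probability $u$, and vanishes elsewhere. So (11) is at most $4Kc_0^2t^{\alpha-2\beta}=4Kc_0^2/n$.

In each case (9) holds, $D(0)>0$ and $D(1)=c_0n^{-\theta/2}$. Lemma A.1 gives $R_n\ge cn^{-\theta}$.

It remains to treat $\alpha<2$ with $\beta\ge5\alpha/2$. Then $\tau=\alpha/2$, $\theta<1$ and $\kappa=1-2\alpha/w\ge0$. Write $L=\log n$ and $\vartheta=\pi/(2\alpha)$. We will make $D$ larger at $s=1$, at the cost of making it large at frequencies that the noise hides.

**Step 3: An entire function.** For integers $j\ge1$, define
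$$\chi_j(s)=\frac1{\sqrt\pi}\int_{-j}^je^{(s-\beta-iv)^2}dv,\qquad H_j(s)=e^{-\pi j/w}\sin\frac{\pi(\beta-s)}w\;\chi_j(s).$$
Both are entire and real on the real axis. If the integral in $\chi_j$ is extended to all of $\mathbb R$, the result is $1$. Therefore, for $|\Re s|\le\beta+2$ and $t=\Im s$,
$$\big|\chi_j(s)-1_{\{|t|\le j\}}\big|\le Ce^{-(|t|-j)^2}.$$
The sine has modulus at most $e^{\pi|t|/w}$, and it is purely imaginary on the lines $\Re s=\beta$ and $\Re s=\tau$. Moreover, $\chi_j$ is real on $\Re s=\beta$. It follows that:

* $|H_j|\le C$ on $|\Re s|\le\beta+2$;
* $\Re H_j(\beta+it)=0$;
* $|\Re H_j(\tau+it)|\le C\exp\{\pi(|t|-j)/w-(|t|-j)^2\}$;
* $H_j(1)\ge c_1e^{-\pi j/w}$ for all $j\ge j_0$, where $c_1=\frac12\sin\pi\theta$ and $j_0$ is a constant.

Put $H=(2\vartheta/c_1)\sum_{j=j_0}^{j_1}e^{\vartheta j}H_j$. Summing these bounds gives a constant $C_1=C_1(\alpha,\beta)$, independent of $j_1$, such that
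$$|H|\le C_1e^{\vartheta j_1}\ \text{ on }|\Re s|\le\beta+2,\qquad\Re H(\beta+it)=0,\qquad\Re H(\tau+it)\le C_1e^{\vartheta|t|}.$$
Let $j_1$ be the largest integer with $C_1e^{\vartheta j_1}\le\tau L/(2w)$. Then $\vartheta j_1=\log L+O(1)$, and
$$H(1)\ge2\vartheta\sum_{j=j_0}^{j_1}e^{\kappa\vartheta j}\ge\begin{cases}2\log L-C,&\kappa=0,\\ cL^\kappa,&\kappa>0.\end{cases}\tag{12}$$

**Step 4: The signed measure.** Let
$$\Xi(s)=\frac{L(s-\beta)}{2w}+H(s),\qquad D_0(s)=e^{s^2+\Xi(s)}.$$
By Cauchy's estimate, $|\Xi'|\le CL$ on $|\Re s|\le\beta+1$. A horizontal shift by $1/L$ within this strip thus changes $\Xi$ by $O(1)$. By the choice of $j_1$, we also have $\Re\Xi\le-L/2$ for $-\beta-2\le\Re s\le0$. Hence
$$|D_0(\pm(\beta+1/L)+it)|\le Ce^{-t^2},\tag{13}$$
$$|D_0(\pm(\tau+1/L)+it)|\le Cn^{-1/2}\exp\{-t^2+C_1e^{\vartheta|t|}\}.\tag{14}$$

Define the real function $d(z)=(2\pi)^{-1}\int D_0(it)e^{-itz}dt$. The Gaussian decay of $D_0$ permits a shift of contour, which gives
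$$e^{uz}d(z)=\frac1{2\pi}\int D_0(u+it)e^{-itz}dt,\qquad|u|\le\beta+1.$$
By (13), $|d(z)|\le Ce^{-(\beta+1/L)|z|}$, so $\int e^{\beta|z|}|d(z)|dz\le CL$. For a small constant $c_0$, the measure $\nu$ with density $c_0d/L$ therefore satisfies (9). By Fourier inversion, its transform is $D=c_0D_0/L$.

**Step 5: The noise.** Let $\Psi(s)=\exp\{s^2-2C_1\cos(\pi s/\alpha)\}$, so that
$$|\Psi(u+it)|=\exp\{u^2-t^2-2C_1\cos(\pi u/\alpha)\cosh(\pi t/\alpha)\}.$$
Let $\psi(z)=(2\pi)^{-1}\int\Psi(it)e^{-itz}dt$, a real function that is not identically zero. Shifting the contour to $\Re s=\pm\alpha/2$ and using Plancherel's theorem gives $\int e^{\alpha|z|}\psi^2<\infty$.

For $|u|\le2\alpha/3$,
$$\Big|\int e^{(u+it)z}\psi(z)^2dz\Big|=\frac1{2\pi}\Big|\int\Psi\big(\tfrac u2+iv\big)\,\Psi\big(\tfrac u2+i(t-v)\big)\,dv\Big|\le C\exp\{-C_1e^{\vartheta|t|}\}.$$
Here we used $\cos(\pi u/(2\alpha))\ge1/2$ and, by convexity, $\cosh(\pi v/\alpha)+\cosh(\pi(t-v)/\alpha)\ge e^{\vartheta|t|}$.

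Let $\Gamma$ be the convolution of the probability densities proportional to $\psi^2$ and to $e^{-\alpha|z|}/(1+z^2)$. It does not depend on $n$, and $\int e^{\alpha|z|}\Gamma(z)dz<\infty$. Its density and its transform $\hat\Gamma(s)=\int e^{sz}\Gamma(z)dz$ satisfy
$$\Gamma(z)\ge\frac{ce^{-\alpha|z|}}{1+z^2},\qquad|\hat\Gamma(u+it)|\le C\exp\{-C_1e^{\vartheta|t|}\}\quad(|u|\le2\alpha/3).\tag{15}$$

**Step 6: Conclusion.** We have $1+z^2\le2L^2e^{2|z|/L}$, and $\tau+1/L\le2\alpha/3$ for large $n$. Plancherel's theorem, (14) and (15) give
$$\int\frac{(d*\Gamma)^2}{\Gamma}\le CL^2\int(d*\Gamma)^2e^{2(\tau+1/L)|z|}dz\le CL^2\sum_\pm\int\big|(D_0\hat\Gamma)(\pm(\tau+1/L)+it)\big|^2dt\le\frac{CL^2}n.$$
So (11) is at most $Cc_0^2/n$, which is below $1/(5n)$ for small $c_0$.

Moreover, $D(0)>0$ and $D(1)\ge c_0L^{-1}n^{-\theta/2}e^{H(1)}$. Lemma A.1, (10) and (12) now yield
$$R_n\big(\mathcal P(\alpha,\beta,M)\big)\ge cL^{-2}n^{-\theta}e^{2H(1)}\ge c\,n^{-\theta}e^{c\ell_n}.\qquad∎$$
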